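\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Cop}{\C^{\mathrm{op}}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\cleq}{\sqsubseteq}
\newcommand{\cgeq}{\sqsupseteq}
\newcommand{\step}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\title{Exact Constraint Systems:\\ Distributed Information Beyond Complete Distributivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spatial constraint system, agents are join-preserving self-maps of a
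complete lattice, and the distributed information of a group is the meet of its
members among such maps. Guzm\'an, Knight, Quintero, Ram\'irez, Rueda and
Valencia proved an explicit formula for this meet in completely distributive
lattices. We replace their hypothesis by a necessary and sufficient one. Let
$\lambda$ be the least infinite cardinal such that the lattice has no strictly
increasing sequence of length $\lambda$. The formula holds for all groups if
and only if joins of fewer than $\lambda$ elements distribute over arbitrary
meets. This condition is strictly weaker than complete distributivity, as we
show with the closed sets of a countable space. For groups of bounded size we
give a second sufficient condition, and for each infinite regular cardinal
$\mu$ we construct a lattice in which the formula first fails for a group of
size $\mu$. Finally, in algebraic lattices and in complete Boolean algebras,
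the formula holds for all groups as soon as it holds for all pairs of agents.
\end{abstract}

\tableofcontents

\section{Introduction}

A group of agents may hold a piece of information that none of its members
holds. This is the idea behind \emph{distributed knowledge}~\cite{HM}, and it
can be made precise in two ways. One can regard the group as a new agent, the
least informed one that is as well informed as every member. Or one can split
the information into pieces and ask that each piece be held by some member. The
first description has good algebraic properties, while the second is the one
used in calculations. In this paper we determine the lattices of information
over which the two always agree.

\emph{Context.} A \emph{constraint system} (cs) is a complete lattice
$(\C,\cleq)$ of assertions, ordered by information content~\cite{SRP}. In a
\emph{spatial} cs~\cite{KPPV,G20}, each agent $k$ has a join-preserving map
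$\s_k:\C\to\C$, and $\s_k(c)$ asserts that $k$ holds $c$. Guzm\'an et
al.~\cite{G19,G20} define the \emph{distributed space} $\D_K$ of a possibly
infinite group $K$ to be the greatest join-preserving map below all $\s_k$ with
$k\in K$. This is the first description. The second is the function
\begin{equation}\label{eq:bar}
\Db_K(c)=\bigsqcap\Big\{\bigsqcup_{k\in K}\s_k(a_k)\ \Big|\
(a_k)_{k\in K}\in\C^K,\ \bigsqcup_{k\in K}a_k\cgeq c\Big\}.
\end{equation}
Their main theorem \cite[Th.~4]{G20} says that $\D_K=\Db_K$ when $\C$ is
completely distributive. Their compositionality theorem, their treatment of
Aumann and Kripke structures and their application to mathematical morphology
all rest on it. They also show that the equality can fail in the
non-distributive lattice $\mathbf M_3$. To our knowledge, complete
distributivity has remained the weakest hypothesis on $\C$ under which the
equality is known.

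\emph{This work.} Call $\C$ \emph{exact} if $\D_K=\Db_K$ for every family of
agents over $\C$. It is natural to guess that exactness characterizes complete
distributivity, as some other properties of join-preserving maps
do~\cite{San}. The guess is false. Exactness needs only as much distributivity
as the increasing chains of $\C$ can detect. If $\ch(\C)$ is the least infinite
cardinal that is not the length of a strictly increasing sequence in $\C$, then
our main theorem reads
\begin{quote}
\emph{$\C$ is exact if and only if joins of fewer than $\ch(\C)$ elements
distribute over arbitrary meets.}
\end{quote}
Sufficiency follows quickly once \eqref{eq:bar} is rewritten in terms of
adjoints. Most of the work goes into the converse, and into the construction of
lattices that satisfy the condition without being completely distributive.

\subsection*{Contributions and Organization}

Sections~\ref{sec:back} and~\ref{sec:scs} collect what we need about lattices
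and spatial constraint systems. Sections~\ref{sec:main} and~\ref{sec:app}
contain the following results.
\begin{enumerate}
\item We characterize the exact cs (Th.~\ref{thm:main}).
\item We show that the equality for all pairs of agents forces both infinite
distributive laws, and that it is equivalent to the compositionality law of
\cite[Th.~5(1)]{G20} for arbitrary groups (Th.~\ref{thm:two}).
\item We prove the equality for groups of at most $\mu$ agents when the
complete distributive law and its dual hold for inner index sets of size at
most $\mu$. Under this hypothesis we also obtain a formula for group
projections (Th.~\ref{thm:bounded}).
\item We construct exact cs that are not completely distributive. In fact,
every completely distributive cs is a direct factor of one
(Th.~\ref{thm:box}).
\item For each infinite regular cardinal $\mu$, we construct a cs in which the
smallest group violating the equality has size $\mu$ (Th.~\ref{thm:hier}).
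\item We show that pairs of agents suffice to test exactness in algebraic and
in Boolean cs. An algebraic cs is exact only if it is completely distributive,
whereas every Suslin algebra is exact (Th.~\ref{thm:alg} and
Th.~\ref{thm:bool}).
\end{enumerate}
The theorems of Section~\ref{sec:main} are proved in Section~\ref{sec:proofs}.
Earlier work is discussed in Section~\ref{sec:concl}.

\section{Background}\label{sec:back}

We work in ZFC, and refer to \cite{GHK} for order theory and to \cite{Jech} for
set theory.

\begin{notation}
Throughout, $(\C,\cleq)$ is a complete lattice with joins $\bigsqcup$, meets
$\bigsqcap$, bottom $\bot$ and top $\top$. (The last two are called
\emph{true} and \emph{false} in~\cite{G20}.) Its order dual is $\Cop$. Maps and
products are ordered pointwise. An \emph{up-set} is an upward closed subset.
\end{notation}

\begin{definition}[Distributive Laws]
Let $\kappa,\mu$ be cardinals. The lattice $\C$ is
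\emph{$(\kappa,\mu)$-distributive} if
\begin{equation}\label{eq:dist}
\bigsqcup_{i\in I}\ \bigsqcap_{j\in J_i}x_{ij}
=\bigsqcap_{f\in\prod_iJ_i}\ \bigsqcup_{i\in I}x_{if(i)}
\end{equation}
whenever $|I|\le\kappa$ and $|J_i|\le\mu$ for all $i$. We write $\infty$ in
place of a cardinal when no bound is imposed.
\end{definition}

The inequality $\cleq$ in \eqref{eq:dist} always holds. By padding with $\top$
we may take all the sets $J_i$ to be equal. \emph{Complete distributivity} is
$(\infty,\infty)$-distributivity, and it is a self-dual property~\cite{Raney}.
A \emph{constraint frame}~\cite{G20} is a complete lattice satisfying
$z\sqcup\bigsqcap Y=\bigsqcap_{y\in Y}(z\sqcup y)$. Applying this law
repeatedly shows that a constraint frame is $(n,\infty)$-distributive for every
finite $n$.

\begin{definition}[Chain Bound]
The \emph{chain bound} $\ch(\C)$ is the least infinite cardinal $\lambda$ for
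which $\C$ has no strictly increasing sequence $(c_\alpha)_{\alpha<\lambda}$.
\end{definition}

We call $m\in\C$ \emph{$\mu$-prime} if every non-empty set $Y$ with
$|Y|\le\mu$ and $\bigsqcap Y\cleq m$ has an element below $m$. The following
facts are standard. The reformulation in (1) goes back to Raney~\cite{Raney};
see also \cite[Prop.~2.5]{Chen}.

\begin{lemma}\label{lem:back}\leavevmode
\begin{enumerate}
\item $\C$ is $(\kappa,\infty)$-distributive if and only if
$\bigsqcup_{i}\bigsqcap W_i=\bigsqcap\bigcap_{i}W_i$ for every family $(W_i)$
of at most $\kappa$ up-sets.
\item If every element of $\C$ is a meet of $\mu$-primes, then $\C$ is
$(\infty,\mu)$-distributive.
\item Every $S\subseteq\C$ has a subset $S_0$ with $|S_0|<\ch(\C)$ and
$\bigsqcup S_0=\bigsqcup S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $W_i$ be the up-set generated by $\{x_{ij}\mid j\in J_i\}$; every
family of up-sets arises in this way. Then $\bigcap_iW_i$ is the up-set
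generated by the elements $\bigsqcup_ix_{if(i)}$, so the two sides of
\eqref{eq:dist} are the two sides of the stated equality.

(2) If some $J_i$ is empty, both sides of \eqref{eq:dist} are $\top$.
Otherwise let $m$ be a $\mu$-prime above the left side. For each $i$ choose
$f(i)$ with $x_{if(i)}\cleq m$. This shows that $m$ is above the right side.

(3) If not, we can recursively choose $x_\alpha\in S$ for $\alpha<\ch(\C)$ with
$x_\alpha\not\cleq\bigsqcup_{\beta<\alpha}x_\beta$. The joins
$\bigsqcup_{\beta\le\alpha}x_\beta$ then increase strictly, a contradiction.
\end{proof}

\section{Spatial Constraint Systems}\label{sec:scs}

We now recall the structures of~\cite{G20} and express $\Db_K$ in terms of
projections.

\begin{definition}[Spaces and Projections~\cite{G20}]
A \emph{space function} on a cs $\C$ is a self-map that preserves arbitrary
joins. A \emph{spatial constraint system} (scs) over $\C$ is a family
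$(\s_k)_{k\in G}$ of space functions. For a \emph{group} $K\subseteq G$, the
\emph{distributed space} $\D_K$ is the greatest space function below every
$\s_k$ with $k\in K$.

The \emph{agent projection} $\pi_k$ is the right adjoint of $\s_k$, so that
$\s_k(a)\cleq b$ if and only if $a\cleq\pi_k(b)$. The \emph{join projection} is
$\pi_K(b)=\bigsqcup_{k\in K}\pi_k(b)$. The \emph{group projection} $\Pi_K$ is
the right adjoint of $\D_K$.
\end{definition}

Pointwise joins of space functions are space functions. Hence the space
functions form a complete lattice $\mathcal S(\C)$, in which $\D_K$ is the meet
of the $\s_k$. Most of our agents will be joins of the following familiar maps.

\begin{example}[Step Functions]
For $u,v\in\C$, let $\step uv(c)=\bot$ if $c\cleq u$, and $\step uv(c)=v$
otherwise. This is a space function, because a join lies below $u$ exactly when
all its terms do.
\end{example}

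Parts (2) and (3) of the next proposition are implicit in the proof of
\cite[Th.~4]{G20}.

\begin{proposition}\label{prop:basic}
Let $K$ be a group in an scs over $\C$, and put
$U_c=\{b\in\C\mid c\cleq\pi_K(b)\}$.
\begin{enumerate}
\item Each $U_c$ is an up-set, $U_{\bigsqcup S}=\bigcap_{c\in S}U_c$ for all
$S\subseteq\C$, and $\Db_K(c)=\bigsqcap U_c$.
\item $\Db_K$ is monotonic, $\D_K\cleq\Db_K$, and $\Db_K\cleq\s_k$ for every
$k\in K$.
\item $\D_K=\Db_K$ if and only if $\Db_K$ is a space function.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The first two claims are immediate. If $\bigsqcup_ka_k\cgeq c$ and
$b=\bigsqcup_k\s_k(a_k)$, then $a_k\cleq\pi_k(b)$ for all $k$, so $b\in U_c$.
Conversely, if $b\in U_c$, then $a_k=\pi_k(b)$ satisfies
$\bigsqcup_ka_k\cgeq c$ and $\bigsqcup_k\s_k(a_k)\cleq b$. Thus $U_c$ is the
up-set generated by the set in \eqref{eq:bar}.

(2) Monotonicity is clear. If $\bigsqcup_ka_k\cgeq c$, then
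$\D_K(c)\cleq\bigsqcup_k\D_K(a_k)\cleq\bigsqcup_k\s_k(a_k)$. The tuple with $c$
at $k$ and $\bot$ elsewhere gives $\Db_K(c)\cleq\s_k(c)$.

(3) This follows from (2) and the maximality of $\D_K$.
\end{proof}

\section{Distributed Information in Exact Constraint Systems}\label{sec:main}

Our main results concern the following property of a lattice.

\begin{definition}[Exactness]
Let $\mu$ be a cardinal. A cs $\C$ is \emph{$\mu$-exact} if $\D_K=\Db_K$ for
every scs over $\C$ and every group $K$ with $|K|\le\mu$. It is \emph{exact} if
it is $\mu$-exact for every $\mu$.
\end{definition}

Every cs is $1$-exact, since $\Db_\emptyset=\step\bot\top$ and
$\Db_{\{k\}}=\s_k$. In this terminology, \cite[Th.~4]{G20} says that completely
distributive cs are exact.

\subsection{Arbitrary Groups}

\begin{theorem}[Exactness]\label{thm:main}
A cs $\C$ is exact if and only if it is $(\kappa,\infty)$-distributive for
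every cardinal $\kappa<\ch(\C)$.
\end{theorem}

The condition bounds the size of the joins in \eqref{eq:dist}, but the
conclusion places no bound on the group. For instance, if $\C$ has no strictly
increasing $\omega_1$-sequence, then distributivity of countable joins over
arbitrary meets gives $\D_K=\Db_K$ for groups of every cardinality. The proof
is in Section~\ref{ssec:pf-main}.

\subsection{Pairs of Agents and Compositionality}

The necessity half of Th.~\ref{thm:main} starts from part (1) of the next
theorem. Part (2) identifies the cs in which distributed information can be
computed from that of subgroups. The law \eqref{eq:comp} was proved for
completely distributive cs in \cite[Th.~5(1)]{G20}.

\begin{theorem}[Pairs of Agents]\label{thm:two}
Let $\C$ be a cs.
\begin{enumerate}
\item If $\C$ is $2$-exact, then both $\C$ and $\Cop$ are constraint frames.
\item The following are equivalent: (a) $\C$ is $2$-exact; (b) $\C$ is
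$n$-exact for every finite $n$; (c) for all groups $J,K$, of any size, in any
scs over $\C$, and for all $c\in\C$,
\begin{equation}\label{eq:comp}
\D_{J\cup K}(c)=\bigsqcap\{\D_J(a)\sqcup\D_K(b)\mid a\sqcup b\cgeq c\}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ssec:pf-two}.

\subsection{Groups of Bounded Size}

When the size of the group is bounded, we may instead bound the inner index
sets of \eqref{eq:dist}, provided that we also assume the dual law. No chain
condition is needed.

\begin{theorem}[Bounded Groups]\label{thm:bounded}
Let $\C$ be a cs and $\mu\ge2$ a cardinal.
\begin{enumerate}
\item If $\C$ and $\Cop$ are $(\infty,\mu)$-distributive, then $\C$ is
$\mu$-exact. Moreover, for every group $K$ with $|K|\le\mu$,
\begin{equation}\label{eq:proj}
\Pi_K(d)=\bigsqcup\Big\{a\in\C\ \Big|\ \bigsqcap_{k\in K}\s_k(a)\cleq d\Big\}.
\end{equation}
\item The hypothesis of (1) holds if and only if all direct powers of $\C$ and
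of $\Cop$ are $\mu$-exact.
\end{enumerate}
\end{theorem}

If meets are read as disjunctions, \eqref{eq:proj} says that the group obtains
from $d$ the join of all $a$ for which $d$ entails that some member holds $a$.
The proof is in Section~\ref{ssec:pf-bounded}.

Part (2) rests on the following lemma, which we shall also apply to Boolean
algebras. A family $(e_i)_{i\in I}$ is \emph{independent} if
$e_i\not\cleq\bigsqcup_{j\ne i}e_j$ for every $i$.

\begin{lemma}\label{lem:indep}
A $\mu$-exact cs with an independent family of size $\kappa$ is
$(\kappa,\mu)$-distributive.
\end{lemma}

\begin{proof}
Let $(x_{ik})_{i\in I,k\in K}$ be given, with $|I|\le\kappa$ and $|K|\le\mu$.
Take an independent family $(e_i)_{i\in I}$ and put
\[
e=\bigsqcup_ie_i,\qquad u_i=\bigsqcup_{j\neq i}e_j,\qquad
\s_k=\bigsqcup_i\step{u_i}{x_{ik}}.
\]
Then $\s_k(e_i)=x_{ik}$, so
$\D_K(e)=\bigsqcup_i\D_K(e_i)\cleq\bigsqcup_i\bigsqcap_kx_{ik}$. Now let
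$\bigsqcup_ka_k\cgeq e$. Since $e\not\cleq u_i$, there is $f(i)\in K$ with
$a_{f(i)}\not\cleq u_i$. Therefore
$\bigsqcup_k\s_k(a_k)\cgeq\bigsqcup_ix_{if(i)}$. This shows that
$\Db_K(e)\cgeq\bigsqcap_f\bigsqcup_ix_{if(i)}$, and \eqref{eq:dist} follows
from $\D_K(e)=\Db_K(e)$.
\end{proof}

\subsection{Exactness without Complete Distributivity}

The next theorem shows that Th.~\ref{thm:main} applies to strictly more
lattices than \cite[Th.~4]{G20}.

\begin{theorem}[Exact Examples]\label{thm:box}\leavevmode
\begin{enumerate}
\item There is a countable topological space whose closed sets, ordered by
inclusion, form an exact cs that is not completely distributive.
\item For every completely distributive cs $\C$ there is a cs $\C'$ such that
$\C\times\C'$ is exact and not completely distributive.
\end{enumerate}
\end{theorem}

Th.~\ref{thm:bounded} in turn applies to lattices that are not exact. Indeed,
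there is no cardinal $\mu$ for which $\mu$-exactness implies exactness in all
cs.

\begin{theorem}[Hierarchy]\label{thm:hier}
For every infinite regular cardinal $\mu$ there is a cs that is $\nu$-exact for
all $\nu<\mu$, but over which some group $K$ of $\mu$ agents has
$\D_K(\top)=\bot\neq\top=\Db_K(\top)$.
\end{theorem}

For $\mu=\omega$, Th.~\ref{thm:two} then shows that \eqref{eq:comp} can hold
for all groups while $\D_K=\Db_K$ fails for a countable one. Both theorems come
from a single construction, given in Section~\ref{ssec:construction}.

\subsection{Summary of Section~\ref{sec:main}}

For each infinite cardinal $\mu$ we have the implications
\[
\text{completely distributive}\ \Longrightarrow\ \text{exact}\
\Longrightarrow\ \mu\text{-exact}\ \Longrightarrow\ 2\text{-exact},
\]
and none of them can be reversed. The second class is described by
Th.~\ref{thm:main}. The last consists of the cs in which the compositionality
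law \eqref{eq:comp} holds.

\section{Applications to Algebraic, Boolean and Topological Constraint Systems}
\label{sec:app}

We now work out what the results above say about three common kinds of cs.

\subsection{Algebraic Constraint Systems}

A complete lattice is \emph{algebraic} if each element is a join of compact
elements. The constraint systems of~\cite{SRP} are of this kind, and so are all
finite lattices. For them the hypothesis of \cite[Th.~4]{G20} cannot be
weakened, even for pairs of agents.

\begin{theorem}\label{thm:alg}
Suppose that $\C$ or $\Cop$ is algebraic. Then $\C$ is $2$-exact if and only if
it is exact, if and only if it is completely distributive.
\end{theorem}

\begin{proof}
We need only show that a $2$-exact $\C$ is completely distributive. Let $L$ be
an algebraic lattice among $\C$ and $\Cop$. By Th.~\ref{thm:two}(1), $L$ is a
constraint frame. Every element of an algebraic lattice is a meet of completely
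meet-irreducible elements \cite[Sec.~I-4]{GHK}. Let $m\in L$ be such an
element, and let $\bigsqcap Y\cleq m$ in $L$. Then
$m=\bigsqcap_{y\in Y}(m\sqcup y)$, so $m=m\sqcup y$ for some $y\in Y$. Thus $m$
is $\mu$-prime for every $\mu$. By Lemma~\ref{lem:back}(2), $L$ is completely
distributive, and by self-duality so is $\C$.
\end{proof}

\subsection{Boolean Constraint Systems}

Pairs of agents also suffice in complete Boolean algebras. Here an
\emph{antichain} is a set of elements different from $\bot$ whose pairwise
meets are $\bot$.

\begin{theorem}\label{thm:bool}
For a complete Boolean algebra $\C$ the following are equivalent: (a) $\C$ is
exact; (b) $\C$ is $2$-exact; (c) $\C$ is $(\kappa,2)$-distributive whenever it
has an antichain of size $\kappa$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Antichains are independent, so (b) implies (c) by
Lemma~\ref{lem:indep}.

Assume (c). Finite Boolean algebras are completely distributive, so let $\C$ be
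infinite. Successive differences turn a strictly increasing sequence of
infinite length $\kappa$ into an antichain of size $\kappa$, and partial joins
do the reverse. Hence $\lambda=\ch(\C)$ is the least cardinal that is not the
size of an antichain. By a theorem of Erd\H{o}s and Tarski, this cardinal is
regular \cite[Th.~7.15]{Jech}.

Let $(W_i)_{i\in I}$ be up-sets with $|I|<\lambda$. Put
$x=\bigsqcup_i\bigsqcap W_i$ and $w=\bigsqcap\bigcap_iW_i$. By
Th.~\ref{thm:main} and Lemma~\ref{lem:back}(1), it is enough to prove
$w\cleq x$. Since $\C\cong\Cop$, Lemma~\ref{lem:back}(3) gives
$A_i\subseteq W_i$ with $|A_i|<\lambda$ and $\bigsqcap A_i=\bigsqcap W_i$. By
regularity, $A=\bigcup_iA_i$ has size less than $\lambda$. For $J\subseteq A$
let
\[
b_J=\bigsqcup J\ \sqcup\bigsqcup_{a\in A\setminus J}\neg a .
\]
By (c), $\bigsqcap_Jb_J=\bigsqcup_{a\in A}(a\sqcap\neg a)=\bot$. If $J$
intersects every $A_i$, then $b_J\in\bigcap_iW_i$, so $w\cleq b_J$. If $J$
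misses some $A_i$, then $b_J\cgeq\neg\bigsqcap A_i$, so $x\sqcup b_J=\top$.
Therefore $w\cleq\bigsqcap_J(x\sqcup b_J)=x$, since complete Boolean algebras
are constraint frames.
\end{proof}

\begin{example}[Events up to Null Sets]
Let $\C$ be the algebra of measurable subsets of $[0,1]$ modulo null sets, and
let $a_n$ be the event that the $n$th binary digit is $1$. Choosing one of
$a_n,\neg a_n$ for each $n$ always gives a family with join $\top$, whereas
$\bigsqcup_n(a_n\sqcap\neg a_n)=\bot$. So $\C$ is not
$(\omega,2)$-distributive. It has an infinite antichain, and hence $\D_K=\Db_K$
fails for some pair of agents.
\end{example}

\begin{example}[Suslin Algebras]
Let $\C$ be a non-trivial atomless complete Boolean algebra in which every
antichain is countable. Then $\ch(\C)=\omega_1$. By Th.~\ref{thm:main} and
Th.~\ref{thm:bool}, $\C$ is $2$-exact if and only if it is exact, if and only
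if it is $(\omega,\infty)$-distributive, that is, a \emph{Suslin algebra}.
Suslin algebras exist if and only if Suslin trees do \cite[Ch.~30]{Jech}. Thus
the existence of an exact cs of this kind is independent of ZFC. The examples
of Th.~\ref{thm:box}, in contrast, need no additional axiom.
\end{example}

\subsection{Topological Constraint Systems}

By Th.~\ref{thm:two}(1), neither the closed nor the open subsets of $\mathbb R$
form a $2$-exact cs: among closed sets, $\{0\}$ lies below the join of the sets
$\{1/n\}$ but is disjoint from each of them. For Scott topologies, the
necessary condition of that theorem is also sufficient. Recall that a subset of
a directed-complete poset is \emph{Scott-closed} if it is downward closed and
closed under directed suprema.

\begin{proposition}\label{prop:scott}
Let $\C$ be the lattice of Scott-open subsets of a directed-complete poset $P$,
ordered by inclusion. Then $\C$ is $2$-exact if and only if it is a constraint
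frame.
\end{proposition}

\begin{proof}
Necessity is Th.~\ref{thm:two}(1). Conversely, let $\C$ be a constraint frame
and $K=\{1,2\}$. Put $m_p=P\setminus{\downarrow}p$. For $Z\subseteq P$, the
meet $\bigsqcap_{p\in Z}m_p$ is the complement of the Scott closure of $Z$. In
particular, every open set is the meet of the $m_p$ above it. With
$Z_c=\{p\mid m_p\in U_c\}$, Prop.~\ref{prop:basic}(1) therefore gives
$\Db_K(c)=\bigsqcap_{p\in Z_c}m_p$.

The set $Z_c$ is downward closed. Let $Q\subseteq Z_c$ be directed, with
supremum $r$. Then $m_r=\bigsqcap_{p\in Q}m_p$. As right adjoints preserve
meets and $\C$ is a constraint frame,
\[
\pi_K(m_r)=\bigsqcap_{p,q\in Q}\big(\pi_1(m_p)\sqcup\pi_2(m_q)\big).
\]
The term indexed by $p,q$ lies above $\pi_K(m_{p'})\cgeq c$, where $p'\in Q$ is
an upper bound of $p$ and $q$. Thus $r\in Z_c$, and $Z_c$ is Scott-closed.
Consequently $\Db_K(c)=P\setminus Z_c$. Since
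$Z_{\bigsqcup S}=\bigcap_{c\in S}Z_c$, the map $\Db_K$ preserves joins, and
Prop.~\ref{prop:basic}(3) applies.
\end{proof}

\subsection{Summary of Section~\ref{sec:app}}

We have characterized $2$-exactness within three classes. It amounts to
complete distributivity for algebraic cs, to distributivity up to the size of
antichains for Boolean cs, and to the constraint frame law for Scott
topologies. In the first two classes it implies exactness.

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

We begin with Th.~\ref{thm:two}, because the proof of Th.~\ref{thm:main} uses
it. Nothing in this section depends on Section~\ref{sec:app}.

\subsection{Proof of Theorem~\ref{thm:two}}\label{ssec:pf-two}

\begin{proof}[Proof of (1)]
Let $\C$ be $2$-exact and $K=\{1,2\}$. We make two choices of agents.

\emph{$\Cop$ is a constraint frame.} Fix $x\in\C$, and let
$\s_1=\step\bot x$ and $\s_2=\mathrm{id}$. Suppose that $a\sqcup b\cgeq c$.
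Then $\s_1(a)\sqcup\s_2(b)$ lies above $c$ if $a=\bot$, and above $x$
otherwise. Together with Prop.~\ref{prop:basic}(2), this gives
$\Db_K(c)=x\sqcap c$. Hence $c\mapsto x\sqcap c$ preserves arbitrary joins, as
required. In particular, $\C$ is distributive.

\emph{$\C$ is a constraint frame.} Let $z\in\C$, $Y\subseteq\C$ and
$w=\bigsqcap_{y\in Y}(z\sqcup y)$. We must show that
$w\cleq z\sqcup\bigsqcap Y$. This is clear if $w$ is a lower bound of $Y$, so
fix $y_0\in Y$ with $w\not\cleq y_0$. Put
\[
e=\step{y_0}z,\qquad \s_1=\mathrm{id}\sqcup e,\qquad
\s_2=\step z\top\sqcup e,\qquad c=w\sqcap y_0 .
\]
We estimate $\Db_K$ at $z$, $c$ and $w$.
\begin{itemize}
\item $\Db_K(z)\cleq\s_2(z)\cleq z$.
\item $\Db_K(c)\cleq\bigsqcap Y$. Indeed, for $y\in Y$ we have
$c\cleq(y\sqcup z)\sqcap y_0=(y\sqcap y_0)\sqcup(z\sqcap y_0)$, and so
$\Db_K(c)\cleq\s_1(y\sqcap y_0)\sqcup\s_2(z\sqcap y_0)=y\sqcap y_0$.
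\item $\Db_K(w)\cgeq w$. Indeed, let $a\sqcup b\cgeq w$. Then
$a\sqcup b\not\cleq y_0$, so $e(a)\sqcup e(b)=z$. If $b\not\cleq z$, then
$\s_2(b)=\top$. If $b\cleq z$, then
$\s_1(a)\sqcup\s_2(b)\cgeq a\sqcup z\cgeq a\sqcup b\cgeq w$.
\end{itemize}
By distributivity, $z\sqcup c=(z\sqcup w)\sqcap(z\sqcup y_0)\cgeq w$. Since
$\Db_K$ preserves joins,
\[
w\cleq\Db_K(w)\cleq\Db_K(z)\sqcup\Db_K(c)\cleq z\sqcup\bigsqcap Y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (2)]
The map $\D_{J\cup K}$ is the meet of $\D_J$ and $\D_K$ in $\mathcal S(\C)$.
Regarding these two maps as agents, we see that (a) implies (c). Taking $J$ and
$K$ to be singletons gives the converse. Clearly (b) implies (a).

Finally, assume (a), and hence (c). Suppose that $\D_K=\Db_K$ and
$j\notin K$. By \eqref{eq:comp},
\[
\D_{\{j\}\cup K}(c)=\bigsqcap\{\s_j(a)\sqcup\Db_K(b)\mid a\sqcup b\cgeq c\}.
\]
By part (1), we can distribute $\s_j(a)$ over the meet that defines $\Db_K(b)$.
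The right side becomes a meet of elements
$\s_j(a)\sqcup\bigsqcup_{k\in K}\s_k(a_k)$ with
$a\sqcup\bigsqcup_ka_k\cgeq c$. Each of them lies above
$\Db_{\{j\}\cup K}(c)$. With Prop.~\ref{prop:basic}(2) this gives
$\D_{\{j\}\cup K}=\Db_{\{j\}\cup K}$, and (b) follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:pf-main}

Each agent projection preserves meets. The join projection of a large group,
however, can agree with any prescribed monotonic map away from $\top$. This is
what makes exactness a strong condition.

\begin{lemma}\label{lem:real}
If $\C$ is exact and $g:\C\to\C$ is monotonic, then
$F(c)=\bigsqcap\{b\mid c\cleq g(b)\}$ is a space function.
\end{lemma}

\begin{proof}
Take $K=\C$, with agents $\s_v=\step\bot v\sqcup\step{g(v)}\top$ for $v\in\C$.
Let $b\ne\top$. Then $\s_v(a)\cleq b$ if and only if either $a=\bot$, or
$v\cleq b$ and $a\cleq g(v)$. Hence $\pi_v(b)=g(v)$ if $v\cleq b$, and
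$\pi_v(b)=\bot$ otherwise. By monotonicity, $\pi_K(b)=g(b)$. The element $\top$
does not affect a meet, so Prop.~\ref{prop:basic}(1) gives $F=\Db_K=\D_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $K$ be any group and $S\subseteq\C$. Choose $S_0$ as in
Lemma~\ref{lem:back}(3). By Prop.~\ref{prop:basic}(1) and
Lemma~\ref{lem:back}(1),
\[
\Db_K\Big(\bigsqcup S\Big)=\bigsqcap\bigcap_{c\in S_0}U_c
=\bigsqcup_{c\in S_0}\bigsqcap U_c\cleq\bigsqcup_{c\in S}\Db_K(c).
\]
Monotonicity gives the reverse inequality. So $\Db_K$ is a space function, and
Prop.~\ref{prop:basic}(3) applies.

\emph{Necessity.} Let $\C$ be exact. By Th.~\ref{thm:two}(1) it is a constraint
frame, which settles the case of finite $\kappa$. Let $\kappa<\ch(\C)$ be
infinite, and take a strictly increasing sequence $(c_\alpha)_{\alpha<\kappa}$.
For $\alpha\le\kappa$ put $d_\alpha=\bigsqcup_{\beta<\alpha}c_{\beta+1}$. For
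$\alpha<\kappa$ we have
$d_\alpha\cleq c_\alpha\sqsubset c_{\alpha+1}=d_{\alpha+1}$. Thus
$(d_\alpha)_{\alpha\le\kappa}$ is strictly increasing, and
$d_\alpha=\bigsqcup_{\beta<\alpha}d_\beta$ at every limit ordinal $\alpha$.

Let $(W_\beta)_{\beta<\kappa}$ be up-sets. For $\alpha\le\kappa$ put
$V_\alpha=\bigcap_{\beta<\alpha}W_\beta$, so that $V_0=\C$. Let $r(b)$ be the
least $\beta$ with $b\notin W_\beta$, or $\kappa$ if there is none. As the
$W_\beta$ are up-sets, $g(b)=d_{r(b)}$ is monotonic. Furthermore,
\[
d_\alpha\cleq g(b)\iff\alpha\le r(b)\iff b\in V_\alpha .
\]
The space function $F$ of Lemma~\ref{lem:real} therefore satisfies
$F(d_\alpha)=\bigsqcap V_\alpha$.

We prove by induction on $\alpha\le\kappa$ that
\begin{equation}\label{eq:ind}
\bigsqcap V_\alpha=\bigsqcup_{\beta<\alpha}\bigsqcap W_\beta .
\end{equation}
For $\alpha=0$ both sides are $\bot$. At a successor,
$(2,\infty)$-distributivity gives
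$\bigsqcap V_{\alpha+1}=\bigsqcap V_\alpha\sqcup\bigsqcap W_\alpha$. At a
limit,
\[
\bigsqcap V_\alpha=F(d_\alpha)=\bigsqcup_{\beta<\alpha}F(d_\beta)
=\bigsqcup_{\beta<\alpha}\bigsqcap V_\beta ,
\]
and the induction hypothesis yields \eqref{eq:ind}. By
Lemma~\ref{lem:back}(1), the case $\alpha=\kappa$ shows that $\C$ is
$(\kappa,\infty)$-distributive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{ssec:pf-bounded}

\begin{proof}[Proof of (1)]
Let $|K|\le\mu$ and $c,d\in\C$, and put
$A=\{a\mid\bigsqcap_k\s_k(a)\cleq d\}$. We show that
\[
\Db_K(c)\cleq d\iff c\cleq\bigsqcup A .
\]
This says that $\Db_K$ has a right adjoint, given by the right side of
\eqref{eq:proj}. It then preserves joins, and both claims follow from
Prop.~\ref{prop:basic}(3).

Suppose that $c\cleq\bigsqcup A$. For $f:A\to K$, the elements
$a_k=\bigsqcup f^{-1}(k)$ have join above $c$. Hence
$\Db_K(c)\cleq\bigsqcup_k\s_k(a_k)=\bigsqcup_{a\in A}\s_{f(a)}(a)$. Since $\C$
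is $(\infty,\mu)$-distributive,
\[
\Db_K(c)\cleq\bigsqcap_{f:A\to K}\ \bigsqcup_{a\in A}\s_{f(a)}(a)
=\bigsqcup_{a\in A}\ \bigsqcap_{k\in K}\s_k(a)\cleq d .
\]

Conversely, suppose that $\Db_K(c)\cleq d$. Since $\Cop$ is
$(\infty,\mu)$-distributive,
\[
c\cleq\bigsqcap_{b\in U_c}\ \bigsqcup_{k\in K}\pi_k(b)
=\bigsqcup_{f:U_c\to K}a_f,
\qquad\text{where } a_f=\bigsqcap_{b\in U_c}\pi_{f(b)}(b).
\]
For each $b\in U_c$ we have
$\bigsqcap_k\s_k(a_f)\cleq\s_{f(b)}(a_f)\cleq b$. Thus
$\bigsqcap_k\s_k(a_f)\cleq\bigsqcap U_c=\Db_K(c)\cleq d$. So every $a_f$
belongs to $A$, and $c\cleq\bigsqcup A$.
\end{proof}

\begin{proof}[Proof of (2)]
The hypothesis of (1) is self-dual and passes to direct powers, which gives one
direction. For the other, we may assume $\bot\ne\top$. Let $I$ be a non-empty
set. The tuples with $\top$ in one coordinate and $\bot$ elsewhere form an
independent family in $\C^I$. By Lemma~\ref{lem:indep}, $\C^I$ is
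$(|I|,\mu)$-distributive. So is $\C$, which is isomorphic to the complete
sublattice of constant tuples. As $I$ is arbitrary, $\C$ is
$(\infty,\mu)$-distributive. The same argument applies to $\Cop$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:box} and~\ref{thm:hier}}
\label{ssec:construction}

Let $\mu$ and $\theta_i$ ($i<\mu$) be infinite regular cardinals. Let $X$ be
the set of sequences of ordinals $x=(x_i)_{i<\mu}$ such that $x_i\le\theta_i$
for all $i$, and $x_i<\theta_i$ for fewer than $\mu$ indices $i$. Order $X$
pointwise. Its greatest element is $t=(\theta_i)_{i<\mu}$.

Let $H$ be a directed set of sequences $h$ with $h_i<\theta_i$ for all $i$,
such that $\sup_{h\in H}h_i=\theta_i$ for each $i$. For $x\in X$ and $h\in H$
put
\[
N(x,h)=\{y\in X\mid y_i\ge\min(x_i,h_i)\text{ for all }i<\mu\}.
\]
This is an up-set containing $x$, and it shrinks as $h$ grows. Also,
$y\in N(x,h)$ implies $N(y,h)\subseteq N(x,h)$. Hence there is a topology on
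$X$ in which the sets $N(x,h)$, $h\in H$, are open and form a neighbourhood
base at $x$. Let $\Gamma$ be the cs of its closed sets, ordered by inclusion.
Meets in $\Gamma$ are intersections, and joins are closures of unions. For
$i<\mu$ and $\alpha<\theta_i$, let
\[
E_{i,\alpha}=\{x\in X\mid x_i\le\alpha\}.
\]

\begin{lemma}\label{lem:gamma}\leavevmode
\begin{enumerate}
\item Each $E_{i,\alpha}$ is a proper closed subset of $X$, and
$\bigcap_{i<\mu}E_{i,h_i}=\emptyset$ for every $h\in H$.
\item Let $B$ be closed. If for every $h\in H$ there is $i$ with
$E_{i,h_i}\subseteq B$, then $B=X$.
\item $\Gamma$ is not completely distributive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $x_i>\alpha$, choose $h\in H$ with $h_i>\alpha$; then $N(x,h)$ misses
$E_{i,\alpha}$. Clearly $t\notin E_{i,\alpha}$. A point of
$\bigcap_iE_{i,h_i}$ would have $x_i<\theta_i$ for all $i<\mu$, which the
definition of $X$ excludes.

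(2) Lowering the $i$th coordinate of $t$ to $h_i$ gives a point of
$E_{i,h_i}\cap N(t,h)$. So $B$ intersects every neighbourhood of $t$, and
$t\in B$. Closed sets are downward closed, hence $B=X$.

(3) By (1), $\bigsqcup_{h\in H}\bigsqcap_{i<\mu}E_{i,h_i}=\emptyset$. By (2),
$\bigsqcup_{h\in H}E_{f(h),h_{f(h)}}=X$ for every $f:H\to\mu$. So
\eqref{eq:dist} fails.
\end{proof}

We obtain Th.~\ref{thm:box} by letting $H$ contain all sequences, as in a box
topology, and Th.~\ref{thm:hier} by allowing only the constant ones.

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $\mu=\omega$ and $H=\prod_{i<\omega}\theta_i$. Assume either that all
$\theta_i$ equal $\omega$, or that they increase strictly. Put
$\kappa=\sup_i\theta_i$, so that $|X|=\kappa$. There is a map
$n:\kappa\to\omega$ such that
\begin{equation}\label{eq:small}
|\{\xi<\kappa\mid n(\xi)\le i\}|<\theta_i\quad\text{for every }i<\omega .
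\end{equation}
Indeed, take $n(\xi)=\xi$ in the first case, and
$n(\xi)=1+\min\{i\mid\xi<\theta_i\}$ in the second.

We claim that $\Gamma$ is $(\kappa,\infty)$-distributive. Let
$(W_\xi)_{\xi<\kappa}$ be up-sets of $\Gamma$, and let $x$ be a point outside
the closed set $\bigsqcup_\xi\bigsqcap W_\xi$. By Lemma~\ref{lem:back}(1), it
suffices to find a closed set that belongs to every $W_\xi$ and omits $x$.

Choose $h\in H$ such that $N(x,h)$ misses every $\bigsqcap W_\xi$. For
$\xi<\kappa$ define
\[
z^\xi_i=\begin{cases}\min(x_i,h_i)&\text{if }i<n(\xi),\\
x_i&\text{if }i\ge n(\xi).\end{cases}
\]
Only finitely many coordinates of $x$ have changed, so $z^\xi\in X$, and
$z^\xi\in N(x,h)$. Hence $z^\xi\notin\bigsqcap W_\xi$. We can therefore choose
$A_\xi\in W_\xi$ and $h^\xi\in H$ with $N(z^\xi,h^\xi)\cap A_\xi=\emptyset$.
Now diagonalize, putting
\[
h^*_i=\sup\big(\{h_i\}\cup\{h^\xi_i\mid n(\xi)\le i\}\big).
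\]
By \eqref{eq:small} and the regularity of $\theta_i$, we have $h^*\in H$.

Let $y\in N(x,h^*)$ and $\xi<\kappa$. If $i<n(\xi)$, then
$y_i\ge\min(x_i,h_i)=z^\xi_i$. If $i\ge n(\xi)$, then
$y_i\ge\min(x_i,h^\xi_i)=\min(z^\xi_i,h^\xi_i)$. Thus $y\in N(z^\xi,h^\xi)$,
and so $y\notin A_\xi$. The closed set $X\setminus N(x,h^*)$ therefore contains
every $A_\xi$. It belongs to every $W_\xi$ and omits $x$, which proves the
claim.

Since $|X|=\kappa$, we have $\ch(\Gamma)\le\kappa^+$. By Th.~\ref{thm:main},
$\Gamma$ is exact, and by Lemma~\ref{lem:gamma}(3) it is not completely
distributive. The case $\theta_i=\omega$ proves (1).

For (2), choose the $\theta_i$ so that $\kappa\ge|\C|$, and let $\C'=\Gamma$.
Distributive laws are checked coordinatewise, so $\C\times\Gamma$ is
$(\kappa,\infty)$-distributive and not completely distributive. Along an
increasing well-ordered sequence in $\C\times\Gamma$, each coordinate changes
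at no more than $\kappa$ successor steps. Hence
$\ch(\C\times\Gamma)\le\kappa^+$, and Th.~\ref{thm:main} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Let $\theta_i=\mu$ for all $i<\mu$, and let $H$ consist of the constant
sequences. We identify these with the ordinals $\alpha<\mu$.

\emph{Groups of size $\nu<\mu$.} By Th.~\ref{thm:bounded}(1) and
Lemma~\ref{lem:back}(2), it suffices to show that in both $\Gamma$ and
$\Gamma^{\mathrm{op}}$ every element is a meet of $\nu$-primes.

Since $\mu$ is regular, any $\nu$ elements of $H$ have an upper bound in $H$.
So a union of at most $\nu$ closed sets is closed. It follows that the closure
of a point is $\nu$-prime in $\Gamma^{\mathrm{op}}$. Every closed set is a join
of such closures in $\Gamma$, that is, a meet of them in
$\Gamma^{\mathrm{op}}$.

Every closed set is also an intersection of sets $X\setminus N(x,\alpha)$. To
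see that these are $\nu$-prime in $\Gamma$, let $(A_j)$ be a non-empty family
of at most $\nu$ closed sets, none of them contained in
$X\setminus N(x,\alpha)$. Pick $y^j\in A_j\cap N(x,\alpha)$, and let $y$ be the
pointwise minimum of the $y^j$. By regularity $y\in X$, and clearly
$y\in N(x,\alpha)$. Closed sets are downward closed, so $y\in\bigcap_jA_j$.
Thus $\bigcap_jA_j$ is not contained in $X\setminus N(x,\alpha)$ either.

\emph{A group of size $\mu$.} Let $K=\mu$, and for $i\in K$ put
\[
\s_i=\bigsqcup_{\alpha<\mu}\step{E_{0,\alpha}}{E_{i,\alpha}} .
\]
At the argument $E_{0,\beta}$, the terms with $\alpha\ge\beta$ take the value
$\emptyset$. Hence $\s_i(E_{0,\beta})\subseteq E_{i,\beta}$, and
$\D_K(E_{0,\beta})\subseteq\bigcap_iE_{i,\beta}=\emptyset$. By
Lemma~\ref{lem:gamma}(2), $\bigsqcup_\beta E_{0,\beta}=X$. As $\D_K$ preserves
joins, $\D_K(X)=\emptyset$.

Now suppose that $\bigsqcup_{i\in K}A_i=X$, and let $\alpha<\mu$. Since
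$E_{0,\alpha}$ is a proper closed set, some $A_i$ is not contained in it. For
this $i$ we have $E_{i,\alpha}\subseteq\s_i(A_i)$. Lemma~\ref{lem:gamma}(2)
gives $\bigsqcup_i\s_i(A_i)=X$. Therefore $\Db_K(X)=X$.
\end{proof}

\section{Conclusions and Related Work}\label{sec:concl}

We have determined the complete lattices over which the distributed space of
every group is given by \eqref{eq:bar}. They form a strictly larger class than
the completely distributive lattices, and the class grows again when the size
of the groups is bounded.

\subsection{Related Work}

\paragraph{Distributed Information}
The closest work is that of Guzm\'an et al., to whom distributed spaces,
projections, the formula \eqref{eq:bar} and the law \eqref{eq:comp} are due.
They treat finite distributive lattices in~\cite{G19} and completely
distributive ones in~\cite{G20}. Our sufficiency proofs keep their plan of
showing that $\Db_K$ preserves joins. Quintero et al.~\cite{QRRV} and Pinz\'on
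et al.~\cite{PQRV} give algorithms for meets of join-endomorphisms of finite
lattices.

\paragraph{Join-Preserving Maps}
Santocanale~\cite{San} shows that the quantale $\mathcal S(\C)$ is involutive
only if $\C$ is completely distributive. On completely distributive lattices he
also expresses the greatest join-preserving map below a monotonic one through
Raney's transforms. Step functions are a standard tool in that subject. For two
agents, \eqref{eq:bar} has the form of the Riesz--Kantorovich formula for the
infimum of two operators. Rutsky~\cite{Rut} studies a parallel question for
ordered vector spaces, relating the linearity of the Riesz--Kantorovich
transform to a decomposition property.

\paragraph{Distributive Laws}
Distributive laws with cardinal bounds are classical for Boolean
algebras~\cite{Jech}. The condition in Th.~\ref{thm:main} pairs such a law with
a chain condition, just as the definition of a Suslin algebra does, and the
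last step of Th.~\ref{thm:bool} adapts the usual argument on common refinements
of partitions. The law \eqref{eq:dist} with finite sets $J_i$, and its relation
to prime elements, has been studied in pointfree topology~\cite{KP,EGP}.

\subsection{Future Work}

We have not characterized $\mu$-exactness of an arbitrary lattice for a fixed
$\mu\ge2$. Th.~\ref{thm:bounded} characterizes it only when it is required of
all powers of the lattice and of its dual, and Section~\ref{sec:app} treats
particular classes. The general problem remains open even for $\mu=2$. We also
do not know whether the smallest group with $\D_K\ne\Db_K$ can have singular
cardinality.

\end{document}
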